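# Derandomizing RP-ADMM with a Fixed Order: The Sets of Convergent Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a given problem, the multi-block alternating direction method of multipliers (ADMM) may converge for some orders of the blocks and fail for others. We determine which sets of orders can be the set of convergent ones. For separable equality-constrained quadratic programs, they are exactly the sets closed under rotation and reversal. With a coupled quadratic objective, they are exactly the sets closed under reversal. With sign constraints every set occurs, even if the objective is zero and no sign constraint is active at the solution. We also prove that deciding whether a linear system has a convergent order is NP-complete.

*Keywords:* alternating direction method of multipliers (ADMM), block Gauss–Seidel, update order, NP-completeness.

## 1. Introduction.

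ADMM solves a large constrained problem by treating one block of variables at a time. We study it for

$$
\min\ \theta(x)\quad\text{s.t.}\quad Ax=\sum_{i=1}^m A_ix_i=b,\qquad x_i\in\chi_i,\quad i=1,\dots,m. \tag{1.1}
$$

Throughout, $\theta$ is convex, the sets $\chi_i$ are closed and convex, each $A_i$ has full column rank, and a KKT point exists. For a penalty $\beta>0$, the augmented Lagrangian is

$$
\mathcal L(x,\lambda)=\theta(x)+\lambda^T(Ax-b)+\frac\beta2\|Ax-b\|^2 .
$$

An *order* is a permutation $\sigma=(\sigma(1),\dots,\sigma(m))$ of the blocks.

> **Algorithm 1** (ADMM in the order $\sigma$). Start from $(x^k,\lambda^k)$.
>
> 1. For $i=1,\dots,m$, minimize $\mathcal L(\cdot,\lambda^k)$ over $x_{\sigma(i)}\in\chi_{\sigma(i)}$, keeping the other blocks at their latest values. Call the result $x^{k+1}$.
> 2. Set $\lambda^{k+1}=\lambda^k+\beta(Ax^{k+1}-b)$.

We call $\sigma$ *convergent* if $(x^k,\lambda^k)$ converges from every initial point. The set of convergent orders is denoted by $\mathcal C$.

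Chen, He, Ye and Yuan [2] showed that Algorithm 1 diverges for $\theta=0$, $b=0$ and

$$
A=(A_1,A_2,A_3)=\begin{pmatrix}1&1&1\\1&1&2\\1&2&2\end{pmatrix}. \tag{1.2}
$$

One remedy is RP-ADMM, which draws a new random order in each iteration. It converges in expectation for linear systems [11] and for quadratic programs [3]. Others are back substitution [4] and symmetric Gauss–Seidel sweeps [6]; their worst-case speed is studied in [13].

Xu, Xu and Ye [14] presented the symmetric sweep, S-ADMM, as a derandomization of RP-ADMM. To motivate it, they suggest, without an example, that an order might converge while its reverse diverges. This raises two questions. Which sets of orders can occur as $\mathcal C$? And can one derandomize simply by finding an element of $\mathcal C$, when there is one?

Earlier work gives partial information. For two blocks, Yan and Yin [15] proved that the two orders are equivalent if one objective is quadratic. For three blocks, Bravo Ferreira, Khoo and Singer [1] observed numerically on semidefinite programs that $(1,2,3)$ fails while $(1,3,2)$ works. Li, Liu, Wu and Fu [5] posed the problem of finding a convergent order, and proposed a backtracking search based on sufficient conditions. We know of no earlier classification or hardness result.

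In this paper we answer the first question for every $m\ge3$. A *rotation* of an order moves an initial segment to the end.

| Problem class | Sets that occur as $\mathcal C$ |
|---|---|
| Linear systems, or separable quadratic objectives with equality constraints | those closed under rotation and reversal |
| Coupled quadratic objectives with equality constraints | those closed under reversal |
| Linear systems with sign constraints | all sets |

So the behavior suggested in [14] is impossible for the quadratic problems analyzed there, while redundant sign constraints can produce it, along with any other pattern. For the second question, we show that deciding whether $\mathcal C\neq\emptyset$ is NP-complete, already for linear systems with scalar blocks.

Section 2 treats quadratic programs and Section 3 treats sign constraints. Section 4 proves NP-completeness, and Section 5 works out two small examples.

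## 2. Quadratic programs.

Dividing $\theta$ and $\lambda$ by $\beta$, we assume from now on that $\beta=1$. This also shows that $\mathcal C$ is independent of $\beta$ when $\theta=0$.

In this section each $\chi_i$ is the whole space, $A\in\mathbb R^{l\times n}$, and $\theta(x)=\frac12x^THx+c^Tx$ with $H\succeq0$. The problem is *separable* if $H$ is block diagonal. Write

$$
G=A^TA=D+L_\sigma+L_\sigma^T,
$$

where $D$ is block diagonal and $L_\sigma$ consists of the blocks $G_{ij}$ with $i$ updated after $j$. Put

$$
P_\sigma(t)=t(D+L_\sigma)+L_\sigma^T,\qquad \Omega_\sigma=L_\sigma-L_\sigma^T .
$$

We write $P_\sigma[H]$ and $\Omega_\sigma[H]$ for the same constructions applied to another symmetric matrix $H$.

Let $\sigma^{\rm rev}$ be the reverse of $\sigma$, and let $\tau$ be a rotation of $\sigma$. Let $\Lambda(t)$ multiply the blocks moved by the rotation by $t\neq0$ and fix the other blocks. Comparing entries gives

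$$
P_{\sigma^{\rm rev}}(t)=P_\sigma(t)^T,\qquad P_\tau(t)=\Lambda(t)P_\sigma(t)\Lambda(t)^{-1}. \tag{2.1}
$$

Such diagonal similarities are classical in the theory of Gauss–Seidel orderings [12].

After subtracting a KKT point, Algorithm 1 is a linear iteration with some matrix $M_\sigma$. Up to a constant factor, its characteristic polynomial is

$$
\det\begin{pmatrix}P_\sigma[H+G](z)&A^T\\-zA&(z-1)I\end{pmatrix}=(z-1)^{l-n}\det F_\sigma(z), \tag{2.2}
$$

where a Schur complement gives

$$
F_\sigma(z)=(z-1)P_\sigma[H](z)+z^2(D+L_\sigma)+(2z-1)L_\sigma^T .
$$

**Lemma 2.1.** *Reversing $\sigma$ changes neither the characteristic polynomial of $M_\sigma$ nor whether $\sigma$ is convergent. For a separable problem, the same holds for rotations.*

*Proof.* We have $F_{\sigma^{\rm rev}}=F_\sigma^T$. In the separable case,

$$
F_\sigma(z)=z(z-1)H+(2z-1)P_\sigma\!\left(\frac{z^2}{2z-1}\right),
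$$

and $\Lambda$ commutes with $H$. So (2.1) shows that rotations preserve $\det F_\sigma$.

The powers of $M_\sigma$ converge exactly when all eigenvalues other than $1$ lie in the open unit disc and the algebraic and geometric multiplicities of $1$ agree. The eigenspace of $1$ is the kernel of the matrix in (2.2) at $z=1$, which does not depend on $\sigma$. Hence the characteristic polynomial decides convergence. ∎

To locate the eigenvalues when $H=0$, note that $2P_\sigma(t)=(1+t)G-(1-t)(D+\Omega_\sigma)$. For $t\ne1$, the equation $P_\sigma(t)x=0$ therefore reads

$$
(D+\Omega_\sigma)x=\zeta Gx,\qquad \zeta=\frac{1+t}{1-t}. \tag{2.3}
$$

Since $x^*Dx=(\operatorname{Re}\zeta)\,x^*Gx$, we get $\operatorname{Re}\zeta>0$. Thus every root $t\ne1$ of $\det P_\sigma$ has $|t|<1$. Define

$$
\Psi(\zeta)=2\operatorname{Re}\zeta-1-(\operatorname{Im}\zeta)^2 .
$$

The quadratic equation in the next lemma is the one used in [11, 14].

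**Lemma 2.2.** *Let $H=0$ and $G\succ0$. The eigenvalues of $M_\sigma$ other than $1$ are the roots $z,z'$ of $z^2-2tz+t=0$, where $t$ runs over the roots of $\det P_\sigma$. They satisfy*

$$
(1-|z|^2)(1-|z'|^2)=1-|t|^2-2|t||1-t|=\frac{4\Psi(\zeta)}{|\zeta+1|^2(\operatorname{Re}\zeta+|\zeta-1|)}. \tag{2.4}
$$

*Let $\rho_\sigma$ be their largest modulus. Then $\sigma$ is convergent if and only if $\rho_\sigma<1$, that is, if and only if $\Psi(\zeta)>0$ for every eigenvalue $\zeta$ of (2.3).*

*Proof.* Put $E=-(D+L_\sigma)^{-1}L_\sigma^T$. Then $F_\sigma(z)=(D+L_\sigma)(z^2I-(2z-1)E)$, which gives the first claim. As $F_\sigma(1)=G$ is nonsingular, the eigenvalue $1$ has algebraic multiplicity $l-n$. This is also the dimension of its eigenspace $\{0\}\times\ker A^T$.

From $z,z'=t\pm\sqrt{t^2-t}$ we obtain $zz'=t$ and $|z|^2+|z'|^2=2|t|^2+2|t||1-t|$. This proves the first equality in (2.4), and $t=(\zeta-1)/(\zeta+1)$ gives the second. Since $|zz'|<1$, the product in (2.4) is positive exactly when both roots lie in the open unit disc. ∎

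All our realizations start from one linear system on the boundary of stability. Let

$$
\tau_j=(j+1,\dots,m,1,\dots,j),\qquad 0\le j<m,
$$

and let $\mathcal D$ consist of these orders and their reverses. Put $f=(1,-\mathrm i)^T$.

**Lemma 2.3.** *Let $m\ge3$. There are matrices $G(\kappa)\succ0$ with $2\times2$ blocks, analytic in $\kappa$ near some $\kappa_*$, such that the following hold for $A=G(\kappa)^{1/2}$ and $H=0$.*

1. *Every $\sigma\notin\mathcal D$ has $\rho_\sigma<1$.*
2. *For $\sigma\in\mathcal D$, all eigenvalues of $M_\sigma$ lie in the open unit disc, except possibly a simple nonreal pair $z(\kappa),\bar z(\kappa)$. The function $|z(\kappa)|-1$ has an isolated zero at $\kappa_*$ and changes sign there.*
3. *At $\kappa_*$, the corresponding root $t$ is simple. The right and left null vectors of $P_{\tau_0}(t)$ have blocks $p_i=u^if$ and $\tilde p_i=c_0u^{-i}\bar f$, where $u^m=t$, $0<|u|<1$, and $c_0\ne0$ is arbitrary.*

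*Proof.* Let $U$ be the plane rotation by a small angle $\phi>0$, so that $Uf=e^{\mathrm i\phi}f$. With indices modulo $m$, set

$$
G_{ii}=hI,\qquad G_{i+1,i}=G_{i,i+1}^T=-U,\qquad h=2\cos\phi+\kappa\phi^2,
$$

and let the other blocks vanish. Here $\kappa\in[\kappa_-,\kappa_+]$, where

$$
\max(0,1-4/m)^2<\kappa_-<(1-2/m)^2<\kappa_+ .
$$

On vectors with blocks $\xi_if$, the matrix $G$ acts as a Hermitian circulant $\Gamma$ with eigenvalues $h-2\cos(\phi+2\pi j/m)>0$. On the conjugate vectors it acts as $\bar\Gamma$. So it suffices to study $\Gamma$, whose pencil has $m$ roots; the other $m$ are their conjugates.

Let $d_i=1$ if block $i+1$ is updated before block $i$, and $d_i=0$ otherwise. Put $d=\sum d_i$. Then $1\le d\le m-1$, and $d\in\{1,m-1\}$ exactly when $\sigma\in\mathcal D$.

For $t\ne0$ and $u^m=t^d$, the recursion $\xi_{i+1}=ut^{-d_i}\xi_i$ closes up around the cycle. It defines an eigenvector of $P_\sigma(t)$ with eigenvalue

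$$
th-e^{\mathrm i\phi}t/u-e^{-\mathrm i\phi}u. \tag{2.5}
$$

The vector $(1/\xi_i)$ is a left eigenvector for the same eigenvalue. The $m$ choices of $u$ give a basis, by the Vandermonde determinant.

First take $\phi=0$. The root $t=1$ is simple, because $\ker\Gamma$ is spanned by $\mathbf 1$ and $\mathbf 1^TP_\sigma'(1)\mathbf 1=m$. For a root $t\notin\{0,1\}$, formula (2.5) gives $u^2-2tu+t=0$ for some $u$. Then $z,z'$ have moduli $|t|^{d/m}$ and $|t|^{1-d/m}$, both less than $1$. A root $t=0$ gives $z=z'=0$.

For small $\phi$, therefore, only the root near $1$ can cause divergence. Its $\zeta$ tends to infinity as $\phi\to0$, and its null vector is $\mathbf 1+v$ with $v\perp\mathbf 1$ and $v\to0$. We have $\Gamma\mathbf 1=\kappa\phi^2\mathbf 1$. Projecting (2.3) on $\mathbf 1^\perp$ gives $v=O(1/|\zeta|)$. Projecting on $\mathbf 1$ then gives

$$
\kappa\phi^2\zeta=h-2\mathrm i(1-2d/m)\sin\phi+O(1/|\zeta|).
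$$

In particular the error term is $O(\phi^2)$, and uniformly in $\kappa$,

$$
\kappa^2\phi^2\,\Psi(\zeta)=4\big(\kappa-(1-2d/m)^2\big)+O(\phi).
$$

Fix a small $\phi$. Statement 1 follows. For $\sigma\in\mathcal D$, the root $t$ is nonreal, so it is also simple for $G$. The real analytic function $\kappa\mapsto\Psi(\zeta)$ is negative at $\kappa_-$ and positive at $\kappa_+$, so it changes sign at an isolated zero $\kappa_*$. There $|z|=1$ and $|z'|=|t|<1$, and Lemmas 2.1 and 2.2 give statement 2. Statement 3 follows from the eigenvectors above with $d=d_m=1$. ∎

We will use two facts about small perturbations of this system.

*Tuning.* Suppose the problem depends continuously on a further parameter $\epsilon$, and we prescribe a value for $|z|$ that tends to $1$ as $\epsilon\to0$. By the intermediate value theorem, this value is attained at some $\kappa(\epsilon)\to\kappa_*$.

*Null vectors.* We normalize the null vectors of $P_\sigma(t)$ by

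$$
\tilde p^T(D+L_\sigma)p=\frac{2z}{z-z'}=\frac z{z-t}. \tag{2.6}
$$

By (2.1), a reversal exchanges $p$ and $\tilde p$, and a rotation replaces them by $\Lambda p$ and $\Lambda^{-1}\tilde p$. Both operations preserve (2.6), as one sees by differentiating (2.1) in $t$.

**Theorem 2.4.** *Let $m\ge3$ and let $\mathcal S$ be a set of orders.*

*(a) $\mathcal S=\mathcal C$ for some separable quadratic program if and only if $\mathcal S$ is closed under rotation and reversal. In that case one can take $\theta=0$ and $A$ square and nonsingular.*

*(b) $\mathcal S=\mathcal C$ for some quadratic program if and only if $\mathcal S$ is closed under reversal.*

*Proof.* Necessity is Lemma 2.1. For sufficiency, form the direct sum of several problems by joining their $i$th blocks, for each $i$. Algorithm 1 runs independently on the summands, so their sets $\mathcal C$ intersect. Also, $A=I$ and $\theta=0$ make every order convergent. After relabeling blocks, it therefore suffices to make the set of nonconvergent orders equal to $\mathcal D$ in (a), and to $\{\tau_0,\tau_0^{\rm rev}\}$ in (b).

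For (a), use Lemma 2.3 with $|z(\kappa)|>1$.

For (b), add the Hessian $H=\epsilon H_0$. The only off-diagonal blocks of $H_0$ are $B$ in position $(m,1)$ and $B^T$ in position $(1,m)$. Its diagonal blocks are large enough that $H_0\succ0$. For $\gamma\in\mathbb C$, let $B$ be the real matrix with $Bf=\gamma f$; then $B^Tf=\bar\gamma f$.

Let $z_j(\epsilon,\kappa)$ be the continuation of $z$ for the order $\tau_j$. At $(0,\kappa_*)$, the normalization (2.6) gives $\tilde p^TF'(z)p=2z$. Hence, with $p,\tilde p$ the null vectors for $\tau_0$,

$$
\partial_\epsilon z_j=\frac{1-z}{2z}\,\tilde p^T\Lambda^{-1}P_{\tau_j}[H_0](z)\,\Lambda p .
$$

The diagonal blocks contribute equally for all $j$. Put

$$
X=\tilde p_1^TB^Tp_m=2c_0\bar\gamma u^{m-1},\qquad Y=\tilde p_m^TBp_1=2c_0\gamma u^{1-m}.
$$

The off-diagonal blocks contribute $X+zY$ for $j=0$, and $zX/t+tY$ for $j\ge1$. So for $j\ge1$,

$$
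\partial_\epsilon(z_0-z_j)=\frac{c_0(1-z)(z-t)}{z}\,\big(\gamma u^{1-m}-\bar\gamma u^{-1}\big).
$$

Since $|u|^{1-m}\ne|u|^{-1}$, we can choose $\gamma$ so that this equals $z$.

We have $z_0=z_j$ at $\epsilon=0$ for every $\kappa$. Thus $z_0-z_j=\epsilon(z+o(1))$ as $(\epsilon,\kappa)\to(0,\kappa_*)$. Tune $\kappa$ so that $|z_0|=1+\epsilon/2$. For small $\epsilon>0$ we get $|z_j|=1-\epsilon/2+o(\epsilon)<1$ for all $j\ge1$. The other eigenvalues, and the orders outside $\mathcal D$, remain stable by continuity. Lemma 2.1 covers the reversed orders. ∎

**Corollary 2.5.** *On a separable quadratic program with three blocks, either all six orders converge or none does.*

## 3. Sign constraints.

Now consider the feasibility problem

$$
\min\ 0\quad\text{s.t.}\quad Ax=b,\qquad x_e\ge0\ \ (e\in J), \tag{3.1}
$$

where $J$ is a set of coordinates.

The system of Lemma 2.3 has one nearly undamped oscillation. We will attach two families of bounds to it. When the amplitude is large enough to reach them, one family feeds the oscillation and the other damps it much more strongly. The order of the blocks decides which family is reached first.

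**Theorem 3.1.** *Let $m\ge3$ and let $\mathcal S$ be any set of orders. There is a problem (3.1) with $\mathcal C=\mathcal S$ for every $\beta>0$. Moreover:*

- *$A$ is square and nonsingular, and $A^{-1}b$ satisfies all sign constraints strictly;*
- *every order becomes convergent if the sign constraints are deleted;*
- *each order outside $\mathcal S$ has bounded nonconvergent iterates from a nonempty open set of initial points.*

*Proof.* By direct sums and relabeling, it suffices to make $\tau_0$ the only nonconvergent order. We use $b=0$ and upper bounds $x_e\le\epsilon$. The substitution $x_e\mapsto\epsilon-x_e$ then gives the form (3.1).

**Step 1: construction.** Let $r=|t|^{1/2}\in(0,1)$, with $t$ as in Lemma 2.3(3). Fix an integer $N$ and constants $K,r_0,r_1,\delta$ such that

$$
\nu:=\cos\frac\pi N>r,\qquad K\ge\max\Big(\frac1{r^2},\frac{24N}{(\nu-r)^2}\Big),\qquad \frac1\nu<r_0<r_1<\frac1r,\qquad 0<\delta<\frac{(\nu r_0-1)^2}{r_1^2}.
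$$

Add $N$ coordinates to block $1$, indexed by $J_-$, and $N$ coordinates to block $m$, indexed by $J_+$. Put $J=J_-\cup J_+$. Listing the new coordinates last, set

$$
G=\begin{pmatrix}G(\kappa)&\epsilon C^T\\ \epsilon C&I\end{pmatrix},\qquad A=G^{1/2}.
$$

The matrix $C$ is chosen below, independently of $\epsilon$. At $\epsilon=0$ the new coordinates only add roots $t=0$. Tune $\kappa$ so that

$$
|z|^2=1-2\delta\epsilon^2 .
$$

Without the bounds, every order is then convergent for small $\epsilon$. From now on $z,z',t,p,\tilde p$ denote the perturbed quantities. The first three are common to all orders in $\mathcal D$.

Let the row $c_e$ of $C$ be supported on blocks $2,3$ for $e\in J_-$, and on blocks $1,2$ for $e\in J_+$. For the order $\tau_0$, row and column $e$ of $P_{\tau_0}(t)$ give

$$
(p_e,\tilde p_e)=\begin{cases}-\epsilon\,(t^{-1}c_ep,\ c_e\tilde p),&e\in J_-,\\ -\epsilon\,(c_ep,\ t^{-1}c_e\tilde p),&e\in J_+,\end{cases}
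$$

where $c_e$ acts on the old coordinates. So the limits $(\alpha_e,\gamma_e)=\lim_{\epsilon\to0}\epsilon^{-1}(p_e,\tilde p_e)$ exist.

These limits can be prescribed freely. Indeed, the numbers $b_i=c_{e,i}f$ for the two supporting blocks are arbitrary complex numbers. In the limit,

$$
c_ep=\sum b_iu^i,\qquad \overline{c_e\tilde p}=\bar c_0\sum b_i\bar u^{-i},
$$

and this $2\times2$ system is nonsingular because $|u|\ne1$. Let $\omega_e$ run over the $N$th roots of unity in each family, and prescribe

$$
(\alpha_e,\gamma_e)=(\omega_e,-\bar\omega_e)\ \text{ on }J_-,\qquad (\alpha_e,\gamma_e)=(r\omega_e,K\bar\omega_e/r)\ \text{ on }J_+ .
$$

Passing to $\tau_j$ with $j\ge1$ replaces $(\alpha_e,\gamma_e)$ by $(t\alpha_e,\gamma_e/t)$ on $J_-$, with the limiting value of $t$, and changes nothing on $J_+$. A reversal exchanges $\alpha_e$ and $\gamma_e$. For each order in $\mathcal D$, rescale $p$ and $\tilde p$ reciprocally so that $|\alpha_e|=1$ on $J_-$. The $\alpha_e$ then form regular $N$-gons centered at $0$, of radius $1$ on $J_-$ and some radius $a$ on $J_+$. The products $\alpha_e\gamma_e$ never change, so

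$$
\gamma_e=-\bar\alpha_e\ \text{ on }J_-,\qquad \gamma_e=g\bar\alpha_e\ \text{ on }J_+,\qquad g=K/a^2. \tag{3.2}
$$

For $\tau_0,\tau_j,\tau_0^{\rm rev},\tau_j^{\rm rev}$, the radius $a$ is $r,\ 1/r,\ K/r,\ Kr$ respectively. Thus

$$
a=r\ \text{ for }\tau_0,\qquad ar\ge1\ \text{ for all other orders in }\mathcal D. \tag{3.3}
$$

**Step 2: the iteration.** Fix any order and write $L=L_\sigma$. The optimality conditions of a sweep are

$$
(D+L)x^{k+1}+L^Tx^k+A^T\lambda^k+\epsilon q^{k+1}=0, \tag{3.4}
$$

where $q^{k+1}\ge0$ is supported on $J$, $x_e^{k+1}\le\epsilon$, and $q_e^{k+1}(\epsilon-x_e^{k+1})=0$.

If $x^k\to0$, then eventually $q^k=0$, and (3.4) gives $\lambda^k\to0$. Conversely, convergence of $\lambda^k$ forces $x^k\to0$. So we only need to decide whether $x^k\to0$.

For $k\ge1$ put $\Delta^k=q^{k+1}-q^k$. Subtracting consecutive instances of (3.4) gives

$$
x^{k+1}=E(2x^k-x^{k-1})-\epsilon(D+L)^{-1}\Delta^k,\qquad E=-(D+L)^{-1}L^T. \tag{3.5}
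$$

Put $\eta_e^k=x_e^{k+1}/\epsilon+\Delta_e^k$. Complementarity becomes

$$
q_e^{k+1}=\max(0,\ q_e^k+\eta_e^k-1), \tag{3.6}
$$

which is Lindley's queue recursion [7]. We now omit $k$ and mark the next iterate by a superscript $+$. By (3.6), $\Delta_e$ lies between $0$ and $\eta_e-1$, and

$$
\Delta_e\ge\eta_e-1,\qquad (\eta_e-1)\Delta_e\ge\Delta_e^2. \tag{3.7}
$$

For an order in $\mathcal D$, define

$$
w^k=z\,\tilde p^T(D+L)(x^k-z'x^{k-1}).
$$

Since $\tilde p^TL^T=-t\,\tilde p^T(D+L)$, equation (3.5) gives

$$
w^+=z\,(w-\epsilon\,\tilde p^T\Delta). \tag{3.8}
$$

The linear part of (3.5), acting on $(x^k,x^{k-1})$, has the eigenvector $(zp,p)$. On this vector $w=2z^2$, by (2.6). Hence

$$
(x^k,x^{k-1})=\operatorname{Re}\big[w^k(z^{-1}p,z^{-2}p)\big]+\sqrt\epsilon\,v^k, \tag{3.9}
$$

where $v^k$ lies in the invariant subspace of the eigenvalues other than $z,\bar z$. For an order outside $\mathcal D$, put $w=0$ and $(x^k,x^{k-1})=\sqrt\epsilon\,v^k$.

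Let $R^2=|w|^2+\|v\|^2+\|\Delta\|^2$. All $O$ and $o$ terms below refer to $\epsilon\to0$, uniformly in the state and in $k$. The eigenvalues governing $v$ lie in the open unit disc at $\epsilon=0$. So for a suitable fixed norm on $v$ and some $\vartheta<1$,

$$
\|v^+\|\le\vartheta\|v\|+O(\sqrt\epsilon\,\|\Delta\|). \tag{3.10}
$$

The rows of $E$ indexed by $J$ are $O(\epsilon)$, and the $J\times J$ block of $(D+L)^{-1}$ is $I+o(1)$. Substituting (3.9) into (3.5) therefore gives

$$
\eta_e=\operatorname{Re}(\alpha_ew)+o(R). \tag{3.11}
$$

For orders in $\mathcal D$, equations (3.2), (3.8) and (3.11) yield

$$
\frac{|w^+|^2-|w|^2}{2\epsilon^2}=-\delta|w|^2+\sum_{J_-}\eta_e\Delta_e-g\sum_{J_+}\eta_e\Delta_e+o(R^2). \tag{3.12}
$$

**Step 3: every order other than $\tau_0$ converges.** We use a quadratic form plus a term linear in $q$, in the spirit of Popov's criterion [9].

For an order outside $\mathcal D$, take $V=\|v\|^2+\sum_Jq_e$. By (3.7) and (3.11), $\Delta_e\le-\Delta_e^2+o(R^2)$. With (3.10), this gives

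$$
V^+-V\le-c_1R^2 \tag{3.13}
$$

for some $c_1>0$ and all small $\epsilon$. Since $V\ge0$, we get $R\to0$, and so $x^k\to0$.

For an order in $\mathcal D$, take

$$
V=\frac{|w|^2}{2\epsilon^2}+\|v\|^2+3\sum_{J_-}q_e+g\sum_{J_+}q_e .
$$

By (3.7), (3.10) and (3.12),

$$
V^+-V\le-\delta|w|^2-(1-\vartheta^2)\|v\|^2-\sum_{J_-}\Delta_e^2-g\sum_{J_+}\Delta_e^2+\Sigma+o(R^2),
$$

where $\Sigma=\sum_{J_-}(\eta_e+3+\Delta_e)\Delta_e$.

Let $\eta_*=\max_{J_-}|\eta_e|$. A term of $\Sigma$ with $|\eta_e|\le1$ is nonpositive, because then $-2\le\Delta_e\le0$. A term with $|\eta_e|>1$ is at most $12\eta_e^2$, because then $|\Delta_e|\le2|\eta_e|$. So $\Sigma\le0$ if $\eta_*\le1$, and always $\Sigma\le12N\eta_*^2$.

Suppose that $ar\eta_*\ge1$. By (3.11), $\eta_*\le|w|+o(R)$, and some $e\in J_+$ has $\eta_e\ge a\nu|w|-o(R)$. For this $e$, (3.7) gives $\Delta_e\ge a(\nu-r)\eta_*-o(R)$. Consequently

$$
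g\sum_{J_+}\Delta_e^2\ \ge\ K(\nu-r)^2\eta_*^2-o(R^2)\ \ge\ 2\Sigma-o(R^2).
$$

We have shown that

$$
\text{(3.13) holds whenever }\ \eta_*\le1\ \text{ or }\ ar\eta_*\ge1. \tag{3.14}
$$

By (3.3), these two cases cover every state unless the order is $\tau_0$. So all other orders converge.

**Step 4: the order $\tau_0$ does not converge.** Here $a=r$. Form $(x^1,x^0)$ from (3.9) with $w=(r_0+r_1)/2$ and $v=0$, and then replace its $J$-coordinates by zero. This changes it by $O(\epsilon)$, so

$$
w^1=\tfrac12(r_0+r_1)+O(\epsilon),\qquad v^1=O(\sqrt\epsilon).
$$

As $A$ is nonsingular, some $\lambda^0$ makes (3.4) hold for $k=0$ with $q^1=0$. These estimates, and $q^1=0$, persist in a neighborhood of $(x^0,\lambda^0)$.

Put $r_2=r^{-3}$. We claim that $r_0\le|w^k|\le r_2+1$ for all $k$.

We first bound the other variables up to the first time the claim fails. The inequality $|\Delta_e|\le|\eta_e|+1$ and (3.11) give $\|\Delta\|\le O(1)+o(\|v\|)$. By (3.10) and induction, $\|v\|\le1$ and $R=O(1)$. Hence $w^+-zw=O(\epsilon^2)$. Since $z$ stays away from $1$, summing this relation gives

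$$
\sum_{j=i}^kw^j=O(1)+O(\epsilon^2)(k-i+1).
$$

By (3.11), it follows that

$$
\sum_{j=i}^k(\eta_e^j-1)\le O(1)-(1-o(1))(k-i+1).
$$

By (3.6) and $q^1=0$, each $q_e^{k+1}$ is either zero or such a sum. Therefore $q=O(1)$.

Now put

$$
W=\frac{|w|^2}{2\epsilon^2}-\sum_{J_-}q_e-g\sum_{J_+}q_e .
$$

By (3.12),

$$
W^+-W=-\delta|w|^2+\sum_{J_-}(\eta_e-1)\Delta_e-g\sum_{J_+}(\eta_e+1)\Delta_e+o(1).
$$

Suppose $r_0\le|w|\le r_1$. On $J_+$ we have $|\eta_e|\le rr_1+o(1)<1$, so $(\eta_e+1)\Delta_e\le0$. By (3.7), the sum over $J_-$ is at least $(\nu r_0-1)^2-o(1)$. The choice of $\delta$ now gives $W^+>W$.

Suppose instead that $|w|\ge r_2$. Then $\eta_*\ge\nu r_2-o(1)\ge r^{-2}$, so $V^+\le V$ by (3.14).

Both $2\epsilon^2V$ and $2\epsilon^2W$ equal $|w|^2+O(\epsilon^2)$, and $|w|$ changes by $O(\epsilon^2)$ in one step. To fall below $r_0$, the modulus $|w|$ would have to lose a fixed amount during a run of steps in $[r_0,r_1]$, where $W$ increases. To exceed $r_2+1$, it would have to gain a fixed amount during a run in $[r_2,r_2+1]$, where $V$ does not increase. Both are impossible for small $\epsilon$.

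This proves the claim. So $x^k$ is bounded and does not tend to $0$, and $\lambda^k$ is bounded by (3.4). ∎

## 4. Finding a convergent order.

We return to $\min\{0:Ax=0\}$, where $A$ has full column rank and each of its $m$ columns is a block. This is the setting of the convergence result in [14].

Suppose $G$ is nearly singular on a subspace. Lemma 2.2 suggests that an order can converge only if $\Omega_\sigma$ nearly vanishes there as a bilinear form. We encode a coloring problem in this condition.

**Theorem 4.1.** *Deciding whether such a system has a convergent order is NP-complete, even when $A$ has entries in $\{0,\pm1\}$. Moreover, for an absolute constant $C_0$, it is NP-hard to distinguish*

$$
\min_\sigma\rho_\sigma\le1-m^{-C_0}\qquad\text{from}\qquad\min_\sigma\rho_\sigma\ge1+m^{-C_0}.
$$

*Proof.* Given $\sigma$, the number $\rho_\sigma$ is the spectral radius of the rational matrix $Y=\begin{pmatrix}2E&-E\\I&0\end{pmatrix}$. It is less than $1$ exactly when $X-Y^TXY=I$ has a unique solution $X$ and this solution is positive definite. This can be checked in polynomial time, so the problem is in NP.

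We reduce from 2-colorability of 3-uniform hypergraphs, which is NP-complete [8, 10]. Let $M$ be the edge–vertex incidence matrix, with at least one edge. A sign vector $s'$ is a proper coloring exactly when all entries of $Ms'$ are $\pm1$. Put

$$
Q=(M\ \ {-I}),\qquad B=(I\ \ M^T),
$$

and let $n$ be their number of columns. The hypergraph is 2-colorable exactly when $Qs=0$ for some $s\in\{\pm1\}^n$. Note that $\ker B=\operatorname{range}Q^T$.

**Construction.** For $u=(u_0,y,y')\in\mathbb R\times\mathbb R^n\times\mathbb R^n$, define

$$
Tu=u_0\mathbf 1+y-y',\qquad Ru=(By,Tu).
$$

The unknown is $x=(u,\tilde u)$, so $m=4n+2\ge18$. Define symmetric integer matrices by

$$
\begin{aligned}
x^TG_0x&=(u-\tilde u)^T(m^2I-R^TR)(u-\tilde u)+\|R(u+\tilde u)\|^2,\\
x^TG_Tx&=\|Tu\|^2 .
\end{aligned}
$$

Put

$$
G_1=mG_0+G_T,\qquad D_1=\operatorname{diag}G_1,\qquad G=\ell G_1+D_1,\qquad \ell=m^{18}.
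$$

The matrices $R$ and $T$ have entries $0,\pm1$ and at most $m/2$ rows and columns. So the absolute row sums of $R^TR$ and $T^TT$ are at most $m^2/4$, and $m^2I-R^TR$ is diagonally dominant. It follows that $x^TGx$ is a sum of polynomially many squares, with repetitions, of linear forms with coefficients $0,\pm1$. Take these forms as the rows of $A$. Then $A^TA=G\succ0$.

Expanding the definition gives

$$
x^TG_0x=m^2\|x\|^2-2\tilde u^TCu,\qquad C=m^2I-2R^TR .
$$

In particular, $m^3I\preceq D_1\preceq(m^3+m)I$.

Both $G_0$ and $G_1$ have kernel $\mathcal N=\{(u,u):Ru=0\}$. A right inverse of $R$ sends $(f_1,f_2)$ to $u_0=0$, $y=(f_1,0)$, $y'=y-f_2$, and its norm is at most $\sqrt3$. Therefore

$$
\operatorname{dist}(x,\mathcal N)^2\le\tfrac12\|u-\tilde u\|^2+\tfrac32\|R(u+\tilde u)\|^2\le2\,x^TG_0x. \tag{4.1}
$$

Given an order, let $s_k=1$ if the three variables $u_0,y_k,y_k'$ occur in this cyclic order, and $s_k=-1$ otherwise. We claim that

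$$
x^T\Omega_\sigma[G_T]\,\hat x=(s^Ty)\,\hat u_0-u_0\,(s^T\hat y)\qquad(x,\hat x\in\mathcal N). \tag{4.2}
$$

To see this, put $(\xi_1,\xi_2,\xi_3)=(u_0,y_k,-y_k')$ and $\omega_{ij}=\xi_i\hat\xi_j-\xi_j\hat\xi_i$. The $k$th row of $T$ contributes the sum of the $\omega_{ij}$ with $i$ after $j$. On $\mathcal N$ the $\xi_i$ sum to zero, so $\omega_{21}=\omega_{32}=\omega_{13}$. The contribution is thus $s_k\omega_{21}$, which proves (4.2).

**Colorable instances.** Let $Qs=0$. Update $u_0$ first, then each pair $y_k,y_k'$ in the order that realizes $s_k$, and finally $\tilde u$. The form (4.2) vanishes, since $y\in\operatorname{range}Q^T$ on $\mathcal N$.

Let $\zeta$ be an eigenvalue of (2.3), with a complex unit eigenvector $x$. If $t=0$, then $\zeta=1$ and $\Psi(\zeta)=1$. Otherwise the last rows of $P_\sigma(t)x=0$ give $\ell Cu=(\ell+1)m^2\tilde u$. So $\tilde u^*Cu$ is real and nonnegative, which implies

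$$
x^*\Omega_\sigma[G_0]x=0,\qquad x^*(G-D)x\le\ell\|Tu\|^2\le\ell m^2/4 .
$$

We have $\|\Omega_\sigma[G_T]\|\le m^2/4$, and this form vanishes on the complexification of $\mathcal N$. Together with (4.1), this gives

$$
|x^*\Omega_\sigma x|\le\tfrac12\ell m^2\operatorname{dist}(x,\mathcal N),\qquad x^*Gx\ge\tfrac12\ell m\operatorname{dist}(x,\mathcal N)^2 .
$$

Hence, by (2.3),

$$
(x^*Gx)\,\Psi(\zeta)=x^*Dx-x^*(G-D)x-\frac{|x^*\Omega_\sigma x|^2}{x^*Gx}\ \ge\ \ell m^3-\frac{\ell m^2}4-\frac{\ell m^3}2 .
$$

Since $x^*Gx\le2\ell m^3$, we obtain $\Psi(\zeta)\ge1/8$. So this order is convergent.

**Noncolorable instances.** Take any order. Its sign vector has $0<|(Qs)_j|\le4$ for some $j$. Let $x,\hat x\in\mathcal N$ correspond to $u=(0,Q^Te_j,Q^Te_j)$ and $\hat u=(1,0,\mathbf 1)$. Both have entries $0,\pm1$. By (4.2),

$$
x^T\Omega_\sigma[G_1]\,\hat x\in(Qs)_j+m\mathbb Z ,
$$

so this number is a nonzero integer.

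Put $\hat G=D_1^{-1/2}G_1D_1^{-1/2}$ and $\hat\Omega=\Omega_\sigma[\hat G]$, and let $\Pi$ be the orthogonal projection on $\ker\hat G$. The last observation gives

$$
\mu:=\|\Pi\hat\Omega\Pi\|\ge\frac1{2m^4}.
$$

Also $\|\hat\Omega\|\le m$, because $\hat G\succeq0$ has unit diagonal. By (4.1), the nonzero eigenvalues of $\hat G$ are at least $1/(4m^2)$. So $S=(\ell\hat G+I)^{-1/2}$ satisfies $\|S\|\le1$ and $\|S-\Pi\|\le2m^{-8}$.

The numbers $\zeta/\ell$ are the eigenvalues of

$$
Z=S\big((1+1/\ell)I+\hat\Omega\big)S .
$$

This matrix is within $5m^{-7}$ of the normal matrix $Z_0=\Pi+\Pi\hat\Omega\Pi$, which has the eigenvalue $1+\mathrm i\mu$. By the Bauer–Fike theorem, along the segment from $Z_0$ to $Z$ the spectrum stays in the discs of radius $5m^{-7}$ about the eigenvalues of $Z_0$. By continuity, $Z$ has an eigenvalue within $10m^{-6}$ of $1+\mathrm i\mu$. For this eigenvalue,

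$$
\operatorname{Re}\zeta\le2\ell,\qquad \operatorname{Im}\zeta\ge\frac{\ell}{4m^4},\qquad\text{so}\qquad \Psi(\zeta)\le-1 .
$$

Thus no order is convergent.

In both cases $|\zeta|\le\ell\|Z\|\le\ell(m+2)$. Formula (2.4) therefore turns the bounds $\Psi\ge1/8$ and $\Psi\le-1$ into the stated bounds on $\rho_\sigma$. ∎

*Remark 4.2.* With dual step $\beta$, the eigenvalue calculation of [14] gives S-ADMM the rate $\big(1-\lambda_{\min}(\tilde G^{-1}G)\big)^{1/2}$, where $\tilde G=(D+L_\sigma)D^{-1}(D+L_\sigma)^T$. On the instances above, $G\succeq I$ and $\|\tilde G\|\le m^{O(1)}$. So S-ADMM converges on all of them at rate $1-m^{-O(1)}$, whichever order is symmetrized.

## 5. Examples

Both examples have $\theta=0$, $b=0$ and scalar blocks, and both can be checked by hand.

### 5.1. The counterexample in [2]

For the matrix (1.2), all six orders give

$$
\det P_\sigma(t)=t(162t^2-301t+140).
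$$

The two nonreal roots have $|t|^2=140/162$ and $|1-t|^2=1/162$. The quantity (2.4) equals $(22-2\sqrt{140})/162<0$. So every order diverges, with the same spectral radius.

### 5.2. Four blocks where the order matters

By Corollary 2.5, the order can affect convergence on a linear system only if $m\ge4$. Take

$$
A=\begin{pmatrix}1&1&0&-1\\1&1&1&0\\0&1&1&1\\-1&0&1&1\end{pmatrix},\qquad
G=\begin{pmatrix}3&2&0&-2\\2&3&2&0\\0&2&3&2\\-2&0&2&3\end{pmatrix}.
$$

With $d$ as in the proof of Lemma 2.3,

$$
\det P_\sigma(t)=81t^4-144t^3+32t^2+16(t^d+t^{4-d}).
$$

The sixteen orders outside $\mathcal D$ have $d=2$. The polynomial is then $t^2(9t-8)^2$, and these orders converge with $\rho_\sigma=\sqrt{8/9}$.

For the eight orders in $\mathcal D$, the polynomial is $t(81t^3-128t^2+32t+16)$. The cubic has negative discriminant and a real root $-s$ with $0<s<0.24$. Its nonreal roots satisfy

$$
|t|^2=\frac{16}{81s},\qquad |1-t|^2=\frac1{81(1+s)} .
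$$

Hence $1-|t|^2<0.177$, while $2|t||1-t|>0.18$. By (2.4), these eight orders diverge.

## 6. Conclusions

For quadratic programs with equality constraints, the convergent orders of ADMM are closed under reversal, and also under rotation when the objective is separable. There are no other restrictions on this set. Sign constraints remove both symmetries, even when they are redundant. Unless P = NP, no polynomial-time procedure finds a convergent order whenever one exists, even on linear systems that S-ADMM solves at an inverse-polynomial rate.

The results concern the standard dual step $\beta$. Our realizations use one summand for each excluded order or class of orders, so their blocks can be large. We have not determined which sets occur when the block sizes are fixed.
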